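\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\id}{Id}
\newcommand{\cconv}{\overline{\conv}}
\newcommand{\BCM}{W_{2}\mathrm{BCM}}
\newcommand{\LBCM}{\mathrm{LBCM}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}

\title{Representational Capacity of Linearized Wasserstein Barycenters:\\
Short Proofs via Thresholds and Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the two capacity theorems of Werenski, Mallery, Aeron, and Murphy for the linear barycentric coding model (LBCM). The first says that measures on the endpoints of an interval generate all measures on the interval. We obtain it, for linearized and for 2-Wasserstein barycenters together, from one scalar inequality and one scalar identity, with no approximation argument. The second says that measures on the vertices of a triangle do not generate a dense set. We obtain it by applying monotonicity of optimal maps to a pair of random points. This argument needs neither a description of semi-discrete transport maps nor a stability theorem, and it applies to every polytope of dimension at least 2.
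\end{abstract}

\section{Introduction}

Barycentric coding models \cite{werenski2022} describe a probability measure by the weights that exhibit it as an average of fixed \textit{reference measures}. The average can be taken in the 2-Wasserstein metric \cite{agueh2011}. It can also be taken in the linear optimal transport metric \cite{wang2013}, which identifies a measure $\nu$ with the optimal map $T^{\nu}$ that carries an absolutely continuous \textit{base measure} $\mu_0$ to $\nu$ (see Section \ref{sec:Background}). In both cases one would like to know which measures a given family of references can produce. Werenski, Mallery, Aeron, and Murphy \cite{werenski2025} call this the problem of \textit{representational capacity}, and study it for the following models.

\begin{definition}
Fix a base measure $\mu_0$ and references $\{\mu_i\}_{i\in I}$ supported in a common compact set. To a weight $\lambda\in\cP(I)$ attach two functionals of $\nu\in\cP_2(\R^d)$,
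\begin{equation*}
J^{L}_\lambda(\nu)\triangleq\int\|T^{\nu}-T^{\mu_i}\|_{L^2(\mu_0)}^2\,d\lambda(i),
\qquad
J^{W}_\lambda(\nu)\triangleq\int W_2^2(\nu,\mu_i)\,d\lambda(i),
\end{equation*}
where the integrands are understood to be measurable. As $\lambda$ varies, the minimizers of $J^L_\lambda$ form the set $\LBCM(\mu_0;\{\mu_i\}_{i\in I})$, and the minimizers of $J^W_\lambda$ form the set $\BCM(\{\mu_i\}_{i\in I})$.
\end{definition}

The main result of \cite{werenski2025} has a positive and a negative half (Theorems 4 and 5 in the arXiv version). With the measures on $\{0,1\}$ as references, both models are weakly dense in $\cP([0,1])$, although linear mixtures are not. With the measures on the vertices of a right triangle as references, the LBCM is not dense. We reprove both halves in stronger form.

\subsection{Summary of Contributions}

\begin{enumerate}
\item Theorem \ref{thm:interval} shows that every $\mu\in\cP([0,1])$ is \textit{exactly} a barycenter of measures on $\{0,1\}$, in both models and with the same explicit weight. The proof evaluates the two functionals and reads off their minimizer.

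\item Theorem \ref{thm:polytope} shows that density fails on every polytope of dimension $d\ge2$, for every absolutely continuous base measure on it. One obstruction settles the question for measures and for maps at once.

\item Proposition \ref{prop:triangle} makes the failure quantitative on the triangle of \cite{werenski2025}, with a gap of $1/36$ in the 1-Wasserstein metric. It is not needed for either theorem.
\end{enumerate}

The Appendix contains complete proofs, which use no result of \cite{werenski2025}.

\section{Background}
\label{sec:Background}

We write $\cP(\Omega)$ for the probability measures on $\Omega$, with subscripts $2$ and $ac$ for finite second moment and absolute continuity. The uniform measure on $C$ is $U(C)$, the Euclidean norm is $\|\cdot\|$, and $s_+\triangleq\max(s,0)$. For $q=1,2$, the quantity $W_q^q(\mu,\nu)$ is the least value of $\E\|Y-Z\|^q$ over couplings of $Y\sim\mu$ and $Z\sim\nu$. Maps that agree $\mu_0$-a.e.\ are identified. The one result we take from optimal transport is the theorem that makes $T^\nu$ well defined.

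\begin{theorem}[Brenier \cite{brenier1991}; see \cite{villani2003}, Theorem 2.12]
\label{thm:brenier}
For $\mu_0\in\cP_{2,ac}(\R^d)$ and $\nu\in\cP_2(\R^d)$, exactly one map $T^\nu$ satisfies $T^\nu\#\mu_0=\nu$ and $\|T^\nu-\id\|_{L^2(\mu_0)}=W_2(\mu_0,\nu)$. A map pushing $\mu_0$ to $\nu$ equals $T^\nu$ if and only if it is $\mu_0$-a.e.\ the gradient of a convex function $\R^d\to\R\cup\{+\infty\}$.
\end{theorem}

When $\mu_0=U([0,1])$, the optimal maps are therefore the nondecreasing square-integrable functions on $(0,1)$. In any dimension, gradients of convex functions are monotone, so $X,X'\sim\mu_0$ satisfy
\begin{equation}
\label{eq:monotone}
\langle X-X',\,T^\nu(X)-T^\nu(X')\rangle\ge0\quad\text{almost surely.}
\end{equation}
We also use the portmanteau theorem for product measures (\cite{billingsley1999}, Theorems 2.1 and 2.8): if $\nu_n\to\nu$ weakly in $\cP(\R^d)$ and $A\subset\R^d\times\R^d$ is closed, then
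\begin{equation}
\label{eq:portmanteau}
(\nu\otimes\nu)(A)\ge\limsup_{n\to\infty}\,(\nu_n\otimes\nu_n)(A).
\end{equation}

\subsection{Related Work}

The closest work is \cite{werenski2025}, which introduced the problem and proved both halves; Table \ref{tab:comparison} compares the arguments. On the interval, its authors treat the LBCM by writing a monotone map as a mixture of steps, an idea that we keep. They reach the $\BCM$ by smoothing the references and invoking two theorems on barycenters from \cite{panaretos2020}. On the triangle, they determine the form of all optimal maps onto the vertices, show that the first coordinate of such a map is nonincreasing in the second variable, and integrate this against a smooth counterexample. Passing from maps to measures then rests on the continuity of $\nu\mapsto T^\nu$. The interval result has since been used to interpret learned dictionaries \cite{mallery2026}.

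\begin{table}[ht]
\centering\small
\begin{tabular}{|p{0.14\textwidth}||p{0.44\textwidth}|p{0.31\textwidth}|}
\hline
Result & Ingredients in \cite{werenski2025} & Ingredients here\\
\hline\hline
Interval & Choquet-type representation, smoothing, rational weights, barycenters of compatible measures, stability of barycenters & Inequality \eqref{eq:bathtub} and identity \eqref{eq:threshold}\\
\hline
Higher dimensions & Semi-discrete structure, case analysis of cells, exceptional lines, integral estimate, passage from maps to measures & Inequalities \eqref{eq:monotone} and \eqref{eq:portmanteau}, and one convex cone\\
\hline
\end{tabular}
\caption{\label{tab:comparison}What each proof uses beyond Brenier's theorem and the closed form of linearized barycenters.}
\end{table}

A reader familiar with transport on the line could shorten the first of these proofs with the formula that gives the quantile function of a barycenter as an average of quantile functions \cite{agueh2011,panaretos2020}; see \cite{zobel2026} for a recent account. That route uses the general quantile isometry, checks that the average is a quantile function, and builds a Stieltjes measure. Our proof strips it down to two scalar facts, for which we claim no novelty. Inequality \eqref{eq:bathtub} is the usual proof of the bathtub principle, and identity \eqref{eq:threshold} is the layer cake formula in bias--variance form (\cite{lieb2001}, Theorems 1.13 and 1.14). Inside $(0,1)$, our weight is known as the inverse measure of $\mu$ \cite{bobkov2019,zobel2026}.

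At the level of maps, the dichotomy also has a precursor in discrete choice. An average of optimal maps onto the vertices of the standard simplex is the choice probability function of an additive random utility model. Hofbauer and Sandholm \cite{hofbauer2002} showed that, with at least four alternatives, some simplex-valued gradients of convex functions are not of this form. Feng, Li, and Wang \cite{feng2015,feng2017} proved that the two classes agree for two alternatives and differ for three or more. The substitutability property studied in \cite{feng2015} is the same sign condition that appears in \cite{werenski2025}.

We share with these works the plan of finding a constraint that survives averaging. Their constraints are derived from the explicit form of maps onto a simplex. Ours uses only that the maps are monotone with values in a fixed finite set, and it can be tested on the pushforward measure alone. We are not aware of an earlier use of this argument.

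\section{Properties of the LBCM}
\label{sec:Properties}

For finitely many references, the next formula appears in \cite{merigot2020,werenski2025}. We prove it for general weights so that the paper is self-contained. It is used only in dimension $d\ge2$.

\begin{proposition}
\label{prop:closedform}
The unique minimizer of $J^L_\lambda$ is $\bar T\#\mu_0$, where $\bar T\triangleq\int T^{\mu_i}d\lambda(i)$ belongs to the closed convex hull of $\{T^{\mu_i}\}_{i\in I}$ in $L^2(\mu_0)$.
\end{proposition}

\section{Representation Via Measures on Vertices}
\label{sec:Capacity}

\subsection{Exact Representation in $\cP([0,1])$}

Let $\mu_0=U([0,1])$ and $\beta_a\triangleq a\delta_0+(1-a)\delta_1$. Other compact intervals follow by rescaling.

\begin{theorem}
\label{thm:interval}
Let $\mu\in\cP([0,1])$ have distribution function $F$, and set $\lambda\triangleq F\#U([0,1])$. For the references $\{\beta_a\}_{a\in[0,1]}$ and every $\nu\in\cP_2(\R)$,
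\begin{equation}
\label{eq:main}
J^W_\lambda(\nu)=J^L_\lambda(\nu)=\|T^\nu-T^\mu\|_{L^2(\mu_0)}^2+\int y(1-y)\,d\mu(y).
\end{equation}
Thus $\mu$ is the unique minimizer of both functionals, and
\begin{equation*}
\BCM(\{\beta_a\}_{a\in[0,1]})=\LBCM(\mu_0;\{\beta_a\}_{a\in[0,1]})=\cP([0,1]).
\end{equation*}
By contrast, $\conv(\{\mu_0\}\cup\{\beta_a\}_{a\in[0,1]})$ is not weakly dense in $\cP([0,1])$.
\end{theorem}

The idea is to round a sample of $\mu$ to $0$ or $1$ at a uniformly random threshold $t$. Given $t$, the rounded sample has law $\beta_{F(t)}$. The rounding is unbiased, and \eqref{eq:main} is its bias--variance decomposition.

\begin{remark}
If $\mu$ has finite support, then $F$ takes finitely many values and $\lambda$ has finite support. Such $\mu$ are weakly dense, so both models remain dense if each barycenter may use only finitely many references.
\end{remark}

\subsection{Failure of Density in Higher Dimensions}

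Let $V\subset\R^d$ be a finite set such that $C\triangleq\conv(V)$ has nonempty interior, and let $\mu_0\in\cP_{ac}(C)$. Put
\begin{equation*}
\cT(C)\triangleq\{T^\mu\ |\ \mu\in\cP(C)\},\qquad
\cV(C)\triangleq\{T^\mu\ |\ \mu\in\cP(V)\}.
\end{equation*}
When $V$ is the vertex set and $\mu_0=U(C)$, these are the classes of \cite{werenski2025}, up to null sets. The closed convex hull $\cconv(\cV(C))$ is taken in $L^2(\mu_0)$, so it contains integral averages as well as finite ones.

\begin{theorem}
\label{thm:polytope}
If $d\ge2$, there is an affine map $S\in\cT(C)$ such that $S\#\mu_0$ lies outside the weak closure of $\{T\#\mu_0\ |\ T\in\cconv(\cV(C))\}$. Consequently:
\begin{enumerate}
\item $\LBCM(\mu_0;\cP(V))$ is not weakly dense in $\cP(C)$;
\item $\conv(\cV(C))$ is not dense in $\cT(C)$ for convergence in $\mu_0$-measure, and hence not in $L^q(\mu_0)$ for any $1\le q\le\infty$.
\end{enumerate}
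\end{theorem}

The proof compares the values of a map at two independent points. A map in $\cV(C)$ has its increments in the finite set $V-V$. When the two points differ by approximately a generic vector $w$, monotonicity forces the increment into a convex cone around $w$ that is narrower than a half-space. Averages inherit this constraint. So two samples from any measure in the LBCM differ by a vector in the cone with probability bounded away from zero. For an atomless measure on a line orthogonal to $w$, that probability is zero. The hypothesis $d\ge2$ serves only to provide such a line.

On the triangle of \cite{werenski2025} one can take the cone to be a quadrant. The relevant statistic is then the probability of a discordant pair, as in Kendall's rank correlation \cite{kendall1938}, and it yields an explicit gap.

\begin{proposition}
\label{prop:triangle}
Let $V=\{(0,0),(1,0),(0,1)\}$ and $\mu_0=U(C)$, and let $\eta$ be uniform on the segment from $(0,0)$ to $(\frac12,\frac12)$. Every $T\in\cconv(\cV(C))$ satisfies
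\begin{equation*}
\|T-T^\eta\|_{L^1(\mu_0)}\ge W_1(T\#\mu_0,\eta)\ge\frac1{36}.
\end{equation*}
\end{proposition}

For comparison, the proof in \cite{werenski2025} gives an $L^1(\mu_0)$ gap of $1/192$ between maps, for a different target.

\section{Conclusion}

Theorem \ref{thm:polytope} does not require the points of $V$ to be extreme. It therefore also rules out references carried by any fixed finite grid in $C$, however fine, since one may add the vertices to the grid. The problem raised in \cite{werenski2025} of finding a smallest family with dense LBCM is not settled here. Our argument shows that, when $d\ge2$, the supports of such a family must together contain infinitely many points.

\begin{thebibliography}{99}\small

\bibitem{agueh2011} M.~Agueh and G.~Carlier. Barycenters in the Wasserstein space. \textit{SIAM J. Math. Anal.}, 43(2):904--924, 2011.

\bibitem{billingsley1999} P.~Billingsley. \textit{Convergence of Probability Measures}. Wiley, 2nd edition, 1999.

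\bibitem{bobkov2019} S.~Bobkov and M.~Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. \textit{Mem. Amer. Math. Soc.}, 261(1259), 2019.

\bibitem{brenier1991} Y.~Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \textit{Comm. Pure Appl. Math.}, 44(4):375--417, 1991.

\bibitem{feng2015} G.~Feng, X.~Li, and Z.~Wang. Analysis of discrete choice models: A welfare-based framework. arXiv:1503.01854, 2015.

\bibitem{feng2017} G.~Feng, X.~Li, and Z.~Wang. On the relation between several discrete choice models. \textit{Oper. Res.}, 65(6):1516--1525, 2017.

\bibitem{hofbauer2002} J.~Hofbauer and W.~H. Sandholm. On the global convergence of stochastic fictitious play. \textit{Econometrica}, 70(6):2265--2294, 2002.

\bibitem{kendall1938} M.~G. Kendall. A new measure of rank correlation. \textit{Biometrika}, 30:81--93, 1938.

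\bibitem{lieb2001} E.~H. Lieb and M.~Loss. \textit{Analysis}. American Mathematical Society, 2nd edition, 2001.

\bibitem{mallery2026} B.~Mallery, S.~Aeron, and J.~M. Murphy. Sparse dictionary learning for measure-valued data via linearized optimal transport: Efficient algorithms and sample complexity. arXiv:2610.12924, 2026.

\bibitem{merigot2020} Q.~M\'erigot, A.~Delalande, and F.~Chazal. Quantitative stability of optimal transport maps and linearization of the 2-Wasserstein space. In \textit{AISTATS}, 2020.

\bibitem{panaretos2020} V.~M. Panaretos and Y.~Zemel. \textit{An Invitation to Statistics in Wasserstein Space}. Springer, 2020.

\bibitem{villani2003} C.~Villani. \textit{Topics in Optimal Transportation}. American Mathematical Society, 2003.

\bibitem{wang2013} W.~Wang, D.~Slep\v{c}ev, S.~Basu, J.~A. Ozolek, and G.~K. Rohde. A linear optimal transportation framework for quantifying and visualizing variations in sets of images. \textit{Int. J. Comput. Vis.}, 101(2):254--269, 2013.

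\bibitem{werenski2022} M.~Werenski, R.~Jiang, A.~Tasissa, S.~Aeron, and J.~M. Murphy. Measure estimation in the barycentric coding model. In \textit{ICML}, PMLR 162:23781--23803, 2022.

\bibitem{werenski2025} M.~Werenski, B.~Mallery, S.~Aeron, and J.~M. Murphy. Linearized Wasserstein barycenters: Synthesis, analysis, representational capacity, and applications. In \textit{AISTATS}, PMLR 258:4555--4563, 2025. arXiv:2410.23602.

\bibitem{zobel2026} M.~Zobel and A.~Munk. Structure preservation of 2-Wasserstein barycenters on the real line with applications to log-concave distributions. arXiv:2611.30633, 2026.

\end{thebibliography}

\appendix

\section{Proofs from Section \ref{sec:Properties}}

\subsection{Proof of Proposition \ref{prop:closedform}}

\begin{proof}
The set $\mathcal{O}\triangleq\{T^\nu\ |\ \nu\in\cP_2(\R^d)\}$ is convex by the gradient criterion of Theorem \ref{thm:brenier}. It is closed in $L^2(\mu_0)$, because it is defined by the equation $\|T-\id\|_{L^2(\mu_0)}=W_2(\mu_0,T\#\mu_0)$, whose two sides are 1-Lipschitz in $T$.

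The map $i\mapsto T^{\mu_i}$ is bounded. It is measurable, since its distance to each point of the separable space $\mathcal{O}$ is measurable. Its mean $\bar T$ thus exists and lies in the closed convex hull of its values, hence in $\mathcal{O}$. Expanding the square gives
\begin{equation*}
J^L_\lambda(\nu)=\|T^\nu-\bar T\|_{L^2(\mu_0)}^2+\int\|\bar T-T^{\mu_i}\|_{L^2(\mu_0)}^2\,d\lambda(i).
\end{equation*}
As $\bar T\in\mathcal{O}$, the first term vanishes exactly when $\nu=\bar T\#\mu_0$.
\end{proof}

\section{Proofs from Section \ref{sec:Capacity}}

\subsection{Proof of Theorem \ref{thm:interval}}

\begin{proof}
Take $T^\nu$ and $T^\mu$ nondecreasing on $(0,1)$, and note that $T^{\beta_a}(x)=\one[x>a]$. For $0<a<1$ put $c\triangleq T^\nu(a)$. All $y\in\R$ and $b\in\{0,1\}$ satisfy
\begin{equation}
\label{eq:bathtub}
(y-b)^2=y^2+(1-2c)b-2(y-c)b\ \ge\ y^2+(1-2c)b-2(y-c)_+.
\end{equation}
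The right side is a function of $y$ plus a function of $b$, so it has the same integral under every coupling of $\nu$ and $\beta_a$. Equality holds at $(y,b)=(T^\nu(x),\one[x>a])$ for every $x$, since $T^\nu$ is nondecreasing. Hence $W_2(\nu,\beta_a)=\|T^\nu-T^{\beta_a}\|_{L^2(\mu_0)}$. This also holds for $a\in\{0,1\}$, where there is only one coupling. So $J^W_\lambda=J^L_\lambda$ for every weight $\lambda$.

Next, all $s\in\R$ and $y\in[0,1]$ satisfy
\begin{equation}
\label{eq:threshold}
\int_0^1(s-\one[y>t])^2\,dt=y(s-1)^2+(1-y)s^2=(s-y)^2+y(1-y).
\end{equation}
The map $\one[T^\mu>t]$ is nondecreasing and pushes $\mu_0$ to $\beta_{F(t)}$, so it equals $T^{\beta_{F(t)}}$. For $\lambda=F\#U([0,1])$ this means that
\begin{equation*}
J^L_\lambda(\nu)=\int_0^1\!\!\int_0^1\big(T^\nu(x)-\one[T^\mu(x)>t]\big)^2\,dt\,dx,
\end{equation*}
and \eqref{eq:threshold} turns this into \eqref{eq:main}. Thus both models contain $\cP([0,1])$.

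They contain nothing else: if $\nu\notin\cP([0,1])$, then clipping $T^\nu$ to $[0,1]$ gives a nondecreasing map strictly closer to every $T^{\beta_a}$. Finally, each mixture of $\mu_0$ and the $\beta_a$ gives the open interval $(\frac13,\frac23)$ mass at most $\frac13$, so these mixtures cannot converge weakly to $\delta_{1/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:polytope}}

Here and in the next proof, $X,X'\sim\mu_0$ are independent, $D\triangleq X-X'$, and $\Delta T\triangleq T(X)-T(X')$.

\begin{proof}
The law of $D$ is absolutely continuous, so its support is not covered by finitely many hyperplanes. Choose $w$ in this support that is orthogonal to no nonzero element of the finite set $V-V$. There is then a $\delta>0$ with
\begin{equation}
\label{eq:gap}
|\langle w,z\rangle|\ge\delta\|z\|\quad\text{for all }z\in V-V.
\end{equation}
The event $E\triangleq\{\|D-w\|<\delta\}$ has probability $p>0$, and $K\triangleq\{z\ |\ \langle w,z\rangle\ge\delta\|z\|\}$ is a closed convex cone. We claim that every $T\in\cconv(\cV(C))$ satisfies
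\begin{equation}
\label{eq:cone}
\Delta T\in K\quad\text{almost surely on }E.
\end{equation}
Suppose first that $T\in\cV(C)$, so that $z\triangleq\Delta T\in V-V$. If $z=0$, then $z\in K$. Otherwise, \eqref{eq:monotone} gives $\langle w,z\rangle\ge\langle w-D,z\rangle>-\delta\|z\|$ on $E$, and \eqref{eq:gap} forces $z\in K$. Property \eqref{eq:cone} passes to convex combinations because $K$ is convex. It passes to $L^2(\mu_0)$ limits, along an a.e.\ convergent subsequence, because $K$ is closed. This proves the claim.

By \eqref{eq:cone}, each measure $\nu=T\#\mu_0$ with $T\in\cconv(\cV(C))$ satisfies
\begin{equation}
\label{eq:pairs}
(\nu\otimes\nu)\big(\{(y,y')\ |\ y-y'\in K\}\big)\ge p,
\end{equation}
and by \eqref{eq:portmanteau} so does every weak limit of such measures.

Since $d\ge2$, there is a unit vector $u$ orthogonal to $w$. Let $S(x)\triangleq c+\varepsilon\langle u,x\rangle u$, where $c$ is an interior point of $C$ and $\varepsilon>0$ is small enough that $S(C)\subset C$. This is the gradient of the convex function $\langle c,x\rangle+\frac\varepsilon2\langle u,x\rangle^2$, so $S\in\cT(C)$. Almost surely $\Delta S=\varepsilon\langle u,D\rangle u$ is nonzero and orthogonal to $w$, and therefore outside $K$. The left side of \eqref{eq:pairs} is thus zero for $\nu=S\#\mu_0$, which proves the main assertion.

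Statement 1 follows by Proposition \ref{prop:closedform}. Statement 2 follows because $T_n\to S$ in measure would imply $T_n\#\mu_0\to S\#\mu_0$ weakly.
\end{proof}

\subsection{Proof of Proposition \ref{prop:triangle}}

\begin{proof}
The first inequality holds because $(T(X),T^\eta(X))$ is a coupling of $T\#\mu_0$ and $\eta$.

For the second, let $K\triangleq\{z\ |\ z_1\ge0\ge z_2\}$. The elements of $V-V$ outside $K$ are $(-1,0)$, $(0,1)$, and $(-1,1)$. Each has negative inner product with $D$ when $D_1>0>D_2$. By \eqref{eq:monotone}, $\Delta T\in K$ almost surely on that event if $T\in\cV(C)$, and this extends to $T\in\cconv(\cV(C))$ because $K$ is closed and convex. Exchanging $X$ and $X'$ covers the event $D_1<0<D_2$. So almost surely on $E\triangleq\{D_1D_2<0\}$, the vector $\Delta T$ has one coordinate $\ge0$ and the other $\le0$.

For $x\in C$, the rectangle $[0,x_1]\times[0,x_2]$ lies in $C$ and has $\mu_0$-mass $2x_1x_2$. Hence
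\begin{equation*}
\Prob(E)=1-2\,\E[2X_1X_2]=1-4\int_0^1x_1(1-x_1)^2\,dx_1=\frac23.
\end{equation*}

Any coupling of $T\#\mu_0$ and $\eta$ can be realized as $(T(X),Z)$, by drawing $Z$ from its conditional law given $T(X)$. Here $Z=(R,R)$ with $R$ uniform on $[0,\frac12]$. Let $(X',Z',R')$ be an independent copy of $(X,Z,R)$, and put $r\triangleq R-R'$. On $E$, some coordinate of $\Delta T$ is at distance at least $|r|$ from $r$, so
\begin{equation*}
|r|\,\one_E\le\|\Delta T-(r,r)\|\le\|T(X)-Z\|+\|T(X')-Z'\|.
\end{equation*}
Since $\Prob(|r|\le s)\le4s$, taking expectations gives
\begin{equation*}
2\,\E\|T(X)-Z\|\ge\int_0^\infty\Prob(E\cap\{|r|>s\})\,ds\ge\int_0^{1/6}\Big(\frac23-4s\Big)\,ds=\frac1{18}.
\end{equation*}
The coupling was arbitrary, so $W_1(T\#\mu_0,\eta)\ge1/36$.
\end{proof}

\end{document}
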